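# Optimal approximation of time-dependent PDE operators by GraphDeepONet on random irregular grids

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphDeepONet (Cho, Lee and Hwang, 2024) predicts the solution of a time-dependent partial differential equation (PDE) from the initial values at $N$ irregular sensors. Its universality theorem covers Lipschitz operators and input laws with a bounded covariance eigenbasis. The proof bounds the squared error due to random sensors by the eigenvalue tail $\sum_{j>cN/\log N}\lambda_j$. We strengthen this theorem in two directions. First, for every input law and every square-integrable operator, a single GraphDeepONet comes arbitrarily close to the best possible predictor, simultaneously for all $N$ and on every graph. Second, we improve the sensor bound to
$$\sum_{j>cN/\log N}\lambda_j e^{-cN/j},$$
and prove a lower bound of the same form for every eigenvalue sequence. We also show that one message-passing round on the complete graph gives the optimal dependence on the number $p$ of trunk functions. On graphs with short edges, no rate algebraic in $p$ holds uniformly over Lipschitz operators.

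## 1 Introduction

Operator learning replaces repeated calls to a PDE solver by a network that maps the initial state to later states. Measurements of the initial state are often scattered, and their number varies between experiments. A theory for such data should determine how much a random grid reveals, and whether a given architecture can extract all of it.

Cho, Lee and Hwang [1] introduced GraphDeepONet for this setting. The model evolves latent node features by message passing and pools them by softmax attention into the coefficients of a DeepONet expansion. Their Theorem 3.1 considers Lipschitz operators, uniform random sensors and a bounded covariance eigenbasis. It states that the error tends to zero almost surely when first $p\to\infty$ and then $N\to\infty$. The proof ends with the estimate
$$\text{error}\le C\Big(\sum_{j>N/(C\log N)}\lambda_j\Big)^{1/2}+Cp^{-s/d}.\tag{1}$$
In that proof the network depends on $N$, the graph is complete, and the softmax normalization is set aside. The implemented model uses a nearest-neighbor graph and accepts any $N$.

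In this paper we keep the normalization, use the same weights for all $N$, and determine the correct sensor term in (1). The contributions are the following.

- One GraphDeepONet is nearly optimal among all predictors, at every resolution and on every graph. No continuity of the operator and no condition on the eigenbasis are needed.
- Each eigenvalue in (1) can be damped by $e^{-cN/j}$, which removes the logarithm for polynomially decaying eigenvalues. Apart from its constants, the new bound cannot be improved for any eigenvalue sequence.
- The term $p^{-s/d}$ is attained on the complete graph with one message-passing round. It cannot hold uniformly on fine nearest-neighbor graphs with a fixed number of rounds.

## 2 Related work

The sensor term in (1) originates with Lanthaler, Mishra and Karniadakis [2], who also proved universality of DeepONet for measurable operators with suitably chosen sensors. Prasthofer, De Ryck and Mishra [3] obtained the analogue of (1) for Hölder operators with VIDON. Their general theorem uses one network for all $N$ up to a prescribed maximum, and their architecture has a further network after pooling.

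Continuum universality of attention models is studied in [4–6]. From this literature we take the representation of a function by a measure on its graph [6] and the use of the Stone–Weierstrass theorem on spaces of measures [5]. Hu et al. [7] use softmax itself as the nonlinearity for sequences of fixed length. However, these results do not compare a fixed network with the best predictor at every finite resolution.

A second line of work concerns recovery from random samples. Krieg and Ullrich [8] proved worst-case bounds with logarithmic oversampling; the survey [9] discusses when the logarithm is needed. Krieg [10] obtained logarithm-free bounds in expectation for regularly decaying spectra by a multilevel method, whose samples are uniform for the Fourier basis. Thus the absence of a logarithm under regular decay has a precedent. Our bound applies to every spectrum, holds almost surely for large $N$, and has a matching lower bound.

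Our upper bound uses a normalization like that of [8] and the matrix Laplace method of Tropp and Minsker [11, 12]. Instead of requiring that the samples control every direction, we count the uncontrolled directions at each scale and integrate the counts. The lower bounds use three classical devices: empty cells of a random sample, the Hadamard rotation of a localized basis [13], and the counting of polynomial sign patterns [14].

## 3 GraphDeepONet with random sensors

### 3.1 Problem statement

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with points represented in $[0,1)^d$, and write $L^2=L^2(\mathbb T^d;\mathbb R)$. The initial state $u$ has a Borel law $\mu$ on $L^2$. We define $u(x)$ as the limit of the averages of $u$ over balls of radius $1/n$ around $x$, and as $0$ if there is no finite limit. This is jointly Borel in $(u,x)$ and is the usual value for continuous $u$.

The sensors $x_1,x_2,\dots$ are i.i.d. with a density $\varrho>0$ and are independent of $u$. The target is a Borel map
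$$\mathcal G=(\mathcal G^{(1)},\dots,\mathcal G^{(K)})$$
with values in $\mathcal H=(L^2)^K$, defined $\mu$-almost everywhere. Here $\mathcal G^{(k)}u$ is the solution at time $k\Delta t$. Our only standing assumption on $\mathcal G$ is $\int\|\mathcal Gu\|_{\mathcal H}^2\,d\mu<\infty$, which is also assumed in [1, Appendix B].

A *predictor* $\mathcal N$ is a Borel map from sensor data to $\mathcal H$. For given sensors, its error is
$$\operatorname{Err}_N(\mathcal N)=\Big(\int\big\|\mathcal Gu-\mathcal N\big((x_i,u(x_i))_{i\le N}\big)\big\|_{\mathcal H}^2\,d\mu(u)\Big)^{1/2}.$$
The sum of framewise errors used in [1] lies between $\operatorname{Err}_N$ and $\sqrt K\operatorname{Err}_N$. We compare with two benchmarks:
$$R_N=\inf_{\mathcal N}\operatorname{Err}_N(\mathcal N),\qquad W_p^2=\inf_{\dim V\le p}\ \sum_{k=1}^K\int\operatorname{dist}_{L^2}(\mathcal G^{(k)}u,V)^2\,d\mu .$$
Thus $R_N$ is the Bayes error for the given sensors, and $W_p$ is the error of the best $p$-dimensional output space. Fourier truncation shows that $W_p\to0$. It also gives $W_p\le Cp^{-s/d}$ if $\int\|\mathcal G^{(k)}u\|_{H^s}^2\,d\mu<\infty$ for all $k$.

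### 3.2 Encoder, processor and decoder

We recall the model of [1]. It uses a graph on the sensors that does not depend on $u$.

**Encoder.** Node $i$ receives the feature $f_i^0=\epsilon(u(x_i),x_i)\in\mathbb R^{d_{\rm lat}}$.

**Processor.** At time step $k$, start from $h_i^0=f_i^{k-1}$ and perform $M$ rounds of
$$h_i^{m+1}=\psi\Big(h_i^m,\sum_{j\sim i}\phi(h_i^m,h_j^m,x_i-x_j)\Big).$$
Then set $f_i^k=f_i^{k-1}+h_i^M$.

**Decoder.** Let $(g_{ij})_{j\le p}=\omega_{\rm gate}(x_i,f_i^k)/\sqrt{d_{\rm lat}}$ and $(a_{ij})_{j\le p}=\omega_{\rm feature}(k\Delta t,f_i^k)$. The prediction is
$$\widetilde u^k=\sum_{j=1}^p\frac{\sum_i e^{g_{ij}}a_{ij}}{\sum_i e^{g_{ij}}}\,\tau_j.\tag{2}$$

All component maps are ReLU multilayer perceptrons (MLPs). The trunk net $(\tau_j)$ takes Fourier features as input, as in the periodic version of [1], so it can output any trigonometric polynomials. Every such model satisfies
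$$\operatorname{Err}_N\ge\max(R_N,W_p).\tag{3}$$

### 3.3 Theoretical analysis

When $\int\|u\|^2d\mu<\infty$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\int u\otimes u\,d\mu$, with orthonormal eigenfunctions $b_j$. If there are finitely many, pad both sequences with zeros. For $c>0$ and $N\ge2$, put
$$S_N(c)=\sum_{j>cN/\log N}\lambda_je^{-cN/j}.$$
All probabilities in this section refer to the sensors.

**Theorem 3.1 (Optimal universality of GraphDeepONet).** *In the setting of Section 3.1, $R_N\to0$ almost surely. Moreover, the following hold for every $\delta\in(0,1)$.*

*(a) There is one GraphDeepONet $\mathcal N$ such that, with probability at least $1-\delta$,*
$$\operatorname{Err}_N(\mathcal N)\le R_N+\delta\qquad\text{for all }N\ge1\text{ and all graphs}.$$

*(b) For every $p\ge1$ there is one GraphDeepONet $\mathcal N$, with $p$ trunk functions and $M=1$, such that on the complete graph, with probability at least $1-\delta$,*
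$$\operatorname{Err}_N(\mathcal N)\le(R_N^2+W_p^2)^{1/2}+\delta\qquad\text{for all }N\ge1.$$

*(c) Suppose that $\|\mathcal Gu-\mathcal Gu'\|_{\mathcal H}\le L\|u-u'\|_{L^2}^{\alpha}$ on a set of full $\mu$-measure, where $0<\alpha\le1$. Suppose also that $\int\|u\|^2d\mu<\infty$ and that, for some $\kappa\ge1$,*
$$\sum_{j\le n}b_j(x)^2\le\kappa n\varrho(x)\qquad\text{for all }n\text{ and almost all }x.\tag{4}$$
*Then for $N\ge N_0(\kappa)$, with probability at least $1-N^{-2}$,*
$$R_N\le L\big(40\,S_N(c)\big)^{\alpha/2},\qquad c=\frac1{1024\kappa}.$$

Let $\mathcal N_p$ be the network of (b) with $\delta=2^{-p}$. By the Borel–Cantelli lemma, almost surely $\operatorname{Err}_N(\mathcal N_p)\to R_N$ as $p\to\infty$, uniformly in $N$. The iterated limit of [1, Theorem 3.1] therefore becomes a joint limit, without the Lipschitz, eigenbasis or uniform sampling hypotheses. By (3), the bound in (b) is optimal up to the factor $\sqrt2$ and the tolerance $\delta$.

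For uniform sensors and $\|b_j\|_\infty\le B$, condition (4) holds with $\kappa=B^2$. If the outputs have a finite second moment in $H^s$, then (b) and (c) give, almost surely for all large $N$ and $p$,
$$\operatorname{Err}_N(\mathcal N_p)\le C\Big(\sum_{j>cN/\log N}\lambda_je^{-cN/j}\Big)^{\alpha/2}+Cp^{-s/d}.\tag{5}$$
This improves both (1) and the rate in [3]. For example, when $\lambda_j\asymp j^{-1-2\beta}$ with $\beta>0$, the sensor term drops from $(\log N/N)^{\alpha\beta}$ to $N^{-\alpha\beta}$.

The next theorem shows that neither the damping factor nor the cutoff can be improved beyond constants, whatever the architecture.

**Theorem 3.2 (Sharpness of the sensor term).** *Let $s\ge0$ and $\varrho=1$. There are constants $C,N_1$ and a uniformly bounded orthonormal basis $(b_j)$ of $L^2$, depending only on $d$ and $s$, with the following property.*

*Let $(\lambda_j)$ be any nonnegative nonincreasing sequence with $\sum_j j^{2s/d}\lambda_j<\infty$. The centered Gaussian measure $\mu$ with eigenpairs $(\lambda_j,b_j)$ has a finite second moment in $H^s$. For the solution operators of a constant-velocity transport equation and $N\ge N_1$, with probability at least $1-N^{-2}$,*
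$$R_N^2\ge2^{-d-1}K\,S_N(C).$$

Here $\alpha=1$ and $L^2=K$, so this matches Theorem 3.1(c).

Theorem 3.1(a) does not control the number of trunk functions. Our last result shows that on local graphs this number can be forced to be exponentially large.

**Theorem 3.3 (Failure of algebraic trunk rates on local graphs).** *Let $s\ge0$ and $K=1$. There are $c,C>0$, depending only on $d$ and $s$, such that for every $p\ge2$ there exist*

- *a law $\mu$ on the unit ball of $H^s$ with $\|b_j\|_\infty\le C$, and*
- *a $1$-Lipschitz operator $\mathcal G:L^2\to L^2$ whose values are constant functions in $[-1,1]$, so that $W_1=0$,*

*with the following property. Every GraphDeepONet with $p$ trunk functions and $M$ rounds satisfies*
$$\operatorname{Err}_N\ge c(\log p)^{-1/2-s/d}$$
*on every sensor set and every graph whose edges are shorter than $cM^{-1}(\log p)^{-1/d}$.*

In a nearest-neighbor graph with a fixed number of neighbors, the longest edge tends to zero almost surely. For fixed $M$ and $p$, the theorem therefore applies to all large $N$.

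## 4 Conclusion and discussion

A GraphDeepONet with fixed weights can use essentially all the information in a random grid, at every resolution. For Lipschitz operators and bounded eigenbases, the squared error left by the grid is governed by $S_N$. The choice of graph does not affect universality, but it can change the required number of trunk functions from one to exponentially many.

These are approximation results. We do not bound the sizes of the MLPs or analyze training, and the weights depend on $\mu$, $\varrho$ and $\mathcal G$. The constructions use the time input of the decoder and, like the theorem of [1], cover a prescribed finite number of frames. The best constant in $S_N(c)$ remains open.

## A Notations

| Notation | Meaning |
|---|---|
| $Z$ | the compact space $[0,1]^d\times[-\infty,\infty]$ |
| $\mathcal P$ | the probability measures on $Z$, a compact metric space under weak convergence |
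| $m_N$ | the empirical measure $N^{-1}\sum_{i\le N}\delta_{(x_i,u(x_i))}$ |
| $m_\infty$ | the image of $\varrho\,dx$ under $x\mapsto(x,u(x))$ |
| $B_N$ | the posterior mean $\mathbb E[\mathcal Gu\mid(x_i,u(x_i))_{i\le N}]$ |
| $\Lambda$ | the operator $\operatorname{diag}(\lambda_j)$ on $\ell^2$ |
| $\Phi(x)$ | the vector $(\sqrt{\lambda_j}\,b_j(x))_j$, which lies in $\ell^2$ for almost every $x$ |
| $Q$ | the orthogonal projection onto $\{\Phi(x_1),\dots,\Phi(x_N)\}^\perp$ |
| $J(t)$, $J_0(t)$ | the numbers of eigenvalues of $Q\Lambda Q$ and of $\Lambda$ that exceed $t$ |
| $T_n$, $t_n$ | the tail $\sum_{j>n}\lambda_j$ and the threshold $T_n/n$ |

## B Details on the optimal universality of GraphDeepONet

We use the classical fact that ReLU MLPs approximate continuous functions uniformly on compact sets, together with three quoted results.

**Theorem B.1** ([11, Lemma 3.4]). *For independent bounded random symmetric matrices $Y_i$ of the same size and $\theta\in\mathbb R$,*
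$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta Y_i}\Big).$$

**Theorem B.2** ([15]). *Let $U$ be a function of $N$ independent variables that changes by at most $q$ when one variable changes. For $a>0$, each of the events $U\ge\mathbb EU+a$ and $U\le\mathbb EU-a$ has probability at most $\exp(-2a^2/(Nq^2))$.*

**Theorem B.3** (Warren's bound, in the form of [14, Corollary 2.1]). *If $m\ge w$, then $m$ real polynomials of degree at most $p$ in $w$ variables realize at most $(8epm/w)^w$ sign vectors in $\{-1,0,1\}^m$.*

We first approximate all the posterior means by one continuous function of the empirical measure. By Fubini's theorem, for almost all sensors $B_N$ is the conditional expectation of $\mathcal Gu$ under $\mu$ given the observed values. Hence
$$R_N^2=\int\|\mathcal Gu-B_N\|^2\,d\mu.\tag{6}$$

**Lemma B.4.** *Almost surely $R_N\to0$. For every $\eta>0$ there is a continuous $F:\mathcal P\to\mathcal H$ with*
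$$\mathbb E\sup_{N\ge1}\|F(m_N)-B_N\|^2<\eta,$$
*where the expectation is over $u$ and the sensors.*

*Proof.* Conditionally on $u$, apply the strong law of large numbers to a countable dense subset of $C(Z)$. This gives $m_N\to m_\infty$ almost surely. For each $f\in L^2$,
$$\langle u,f\rangle=\int\frac{v\,f(x)}{\varrho(x)}\,dm_\infty(x,v).$$
So $u$, and hence $\mathcal Gu$, is a Borel function of $m_\infty$. Martingale convergence in $\mathcal H$ now gives $B_N\to\mathcal Gu$ almost surely, and Doob's inequality gives $\mathbb E\sup_N\|B_N\|^2<\infty$. By (6) and dominated convergence, $\mathbb E\sup_{N>n}R_N^2\to0$ as $n\to\infty$. This proves the first claim.

Continuous functions are dense in $L^2(\mathcal P;\mathcal H)$ for every finite Borel measure on $\mathcal P$. Choose a continuous $F_0$ with $\mathbb E\|F_0(m_\infty)-\mathcal Gu\|^2<\eta/2$. Since $F_0$ is bounded, dominated convergence gives an $n$ with
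$$\mathbb E\sup_{N>n}\|F_0(m_N)-B_N\|^2<\eta/2.\tag{7}$$

It remains to correct $F_0$ for $N\le n$. Let $\mathcal P_N$ be the closed set of measures supported on at most $N$ points. The sensors are almost surely distinct, so the laws of $m_1,\dots,m_n$ live on the disjoint sets $\mathcal P_N\setminus\mathcal P_{N-1}$. By exchangeability, $B_N$ is a symmetric Borel function of the data, and thus a Borel function of $m_N$. Density for the sum of these $n$ laws therefore gives a continuous $F_1$ with
$$\sum_{N\le n}\mathbb E\|F_0(m_N)+F_1(m_N)-B_N\|^2<\eta/2.\tag{8}$$

Put $\chi_r(m)=\max\{0,1-r\operatorname{dist}(m,\mathcal P_n)\}$ and $F=F_0+\chi_rF_1$. For $N\le n$ we have $\chi_r(m_N)=1$. The set $\{m_N:n<N\le\infty\}$ is almost surely compact. It is also disjoint from $\mathcal P_n$, because $m_N$ has $N$ atoms and $m_\infty$ has none. Hence $\sup_{N>n}\chi_r(m_N)\to0$ almost surely as $r\to\infty$. By dominated convergence, (7) holds with $F$ in place of $F_0$ for large $r$. Adding (8) finishes the proof. ∎

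The next lemma realizes $F$ within the architecture, uniformly in the number of sensors.

**Lemma B.5.** *Let $F:\mathcal P\to\mathcal H$ be continuous and let $\eta>0$.*

*(i) Some GraphDeepONet has output within $\eta$ of $F(m_N)$ for all $N$, all data and all graphs.*

*(ii) Suppose $F$ takes values in $V^K$, where $V$ is spanned by $p$ trigonometric polynomials. On complete graphs, the same accuracy is attained with $p$ trunk functions and $M=1$.*

*Proof.* Let $[v]_r$ denote $v$ clipped to $[-r,r]$, which is a ReLU MLP in $v$. For $h\in C(Z)$, uniform continuity gives $h(x,[v]_r)\to h(x,v)$ uniformly as $r\to\infty$. So any finite family in $C(Z)$ can be approximated uniformly by MLPs in $z=(x,[v]_r)$, with a common $r$.

(i) For $a,g\in C(Z)$, define the attention head
$$A_{a,g}(m)=\frac{\int ae^g\,dm}{\int e^g\,dm}.$$
Let $\mathcal S\subset C(\mathcal P)$ be the closed span of all heads. Given $h\in C(Z)$ and $|\theta|\,\|h\|_\infty<1$, take $e^g=1-\theta h$ and $a=e^{-g}$. Then
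$$A_{a,g}(m)=\frac1{1-\theta\int h\,dm}=\sum_{l\ge0}\theta^l\Big(\int h\,dm\Big)^l.$$
This power series converges in $C(\mathcal P)$ and takes values in $\mathcal S$, so its coefficients lie in $\mathcal S$. By polarization, $\mathcal S$ contains every finite product $\prod_i\int h_i\,dm$. These products span an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives $\mathcal S=C(\mathcal P)$.

Since $F(\mathcal P)$ is compact, the Fourier truncations of $F$ converge uniformly. Approximate each of the finitely many retained coefficients by a sum of heads. The $k$th frame of $F$ is then uniformly approximated by
$$\sum_{j=1}^pA_{a_{jk},g_j}(m)\,\tau_j.$$
Here the $\tau_j$ are trigonometric polynomials, with repetitions allowed, and $a_{jk}=0$ if head $j$ is not used in frame $k$.

Take the encoder $\epsilon(v,x)=z$ and set $\psi=0$. Then $f_i^k=z_i$ on every graph. Let $\omega_{\rm gate}$ approximate $(\sqrt{d_{\rm lat}}\,g_j)_j$. Let $\omega_{\rm feature}$ approximate the continuous map $(k\Delta t,z)\mapsto(a_{jk}(z))_j$ on its compact domain. The map $(a,g)\mapsto A_{a,g}$ is continuous in the uniform norms, so (2) has the required accuracy when $r$ is large and these approximations are close enough.

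(ii) Write $F(m)=(\sum_jc_{kj}(m)\tau_j)_{k\le K}$ with a continuous matrix-valued map $c$. By Stone–Weierstrass, the functions $m\mapsto\exp(\int h\,dm)$ span a dense subspace of $C(\mathcal P)$. We may restrict $h$ to MLPs in a clipped variable $z$.

The processor computes sums rather than averages, so we must approximate these functions without dividing by $N$. Choose a grid $y_0<\dots<y_n$ of spacing $w$ with $y_0\le h\le y_n$. With $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$, set
$$\Theta=e^{y_0}+\sum_{l<n}(e^{y_{l+1}}-e^{y_l})\operatorname{sat}\Big(\frac1w\sum_{i=1}^N\big(h(z_i)-y_l\big)\Big).$$
Suppose $\int h\,dm_N\in[y_l,y_{l+1}]$. For every $N\ge1$, the saturation factors with index below $l$ equal $1$ and those with index above $l$ equal $0$. Hence $\Theta\in[e^{y_l},e^{y_{l+1}}]$. As $w\to0$, $\Theta$ therefore approximates $\exp(\int h\,dm_N)$ uniformly in $N$ and the data.

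Moreover, $\Theta$ is an MLP in $\sum_i(1,h(z_i))$. Consequently there are MLPs $\gamma$ and $\Psi$ such that $\widetilde c=\Psi(\sum_i\gamma(z_i))$ is uniformly as close to $c(m_N)$ as we wish.

Use latent features $f_i=(z_i,y_i)$ with $y_i\in\mathbb R^{K\times p}$ initially zero, and set
$$\phi(f_i,f_j,x_i-x_j)=\gamma(z_j),\qquad\psi(f_i,\Sigma)=\big(0,\Psi(\gamma(z_i)+\Sigma)\big).$$
On the complete graph without loops, $f_i^k=(z_i,k\widetilde c)$. These features stay in a fixed compact set. Take $\omega_{\rm gate}=0$, and let $\omega_{\rm feature}(k\Delta t,(z,y))$ approximate the $k$th row of $y/k$. Then (2) has the required accuracy. ∎

We turn to the sensor term and assume $\int\|u\|^2d\mu<\infty$.

**Lemma B.6.** *For almost all sensors, the best linear predictor of $u$ from $u(x_1),\dots,u(x_N)$ has mean squared $L^2$ error*
$$e_N^2:=\operatorname{tr}(Q\Lambda Q)=\int_0^\infty J(t)\,dt.$$
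*If $\mu$ is centered Gaussian, this predictor is the conditional mean.*

*Proof.* The variables $\xi_j=\langle u,b_j\rangle/\sqrt{\lambda_j}$, for $\lambda_j>0$, are orthonormal in $L^2(\mu)$. The expansion $u(x)=\sum_j\xi_j\Phi_j(x)$ holds in $L^2(\mu\otimes dx)$, and hence in $L^2(\mu)$ for almost every $x$. The distance in $L^2(\mu)$ from $u(x)$ to the span of the $u(x_i)$ is therefore $\|Q\Phi(x)\|$. Integrate its square and use $\int\Phi\otimes\Phi\,dx=\Lambda$. In the Gaussian case the $\xi_j$ are jointly Gaussian, so linear projection and conditional expectation coincide. ∎

By the min–max principle, $J(t)$ is the largest dimension of a subspace of $\operatorname{ran}Q$ on which
$$\langle\Lambda w,w\rangle>t\|w\|^2\qquad(w\ne0).\tag{9}$$
In particular $J(t)\le J_0(t)$. Adding a sensor imposes one linear constraint, so it lowers $J(t)$ by $0$ or $1$. Replacing one sensor thus changes $J(t)$ by at most $1$.

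**Lemma B.7.** *Assume (4). For $1\le n\le N/(64\kappa)$,*
$$\mathbb EJ(t_n)\le2n\,e^{-N/(32\kappa n)}.$$

*Proof.* By monotone convergence it suffices to bound $\mathbb EJ(t)$ for $t>t_n$. Put
$$D=\Lambda(\Lambda+t)^{-1},\qquad v_i=\varrho(x_i)^{-1/2}(\Lambda+t)^{-1/2}\Phi(x_i).$$
Then $\mathbb E\,v_i\otimes v_i=D$, $0\le D\le I$, and $\operatorname{tr}D\le n+T_n/t\le2n$. The diagonal entries $D_j$ decrease to zero. Summation by parts and (4) give
$$\|v_i\|^2=\sum_j(D_j-D_{j+1})\sum_{l\le j}\frac{b_l(x_i)^2}{\varrho(x_i)}\le\kappa\operatorname{tr}D\le\beta,\qquad\beta:=2\kappa n.$$

Let $Y_i=D-v_i\otimes v_i$ and $Y=\sum_{i\le N}Y_i$. Suppose $w\in\operatorname{ran}Q$ satisfies (9), and put $g=(\Lambda+t)^{1/2}w$. Then $g\perp v_i$ for all $i$, so
$$\langle Yg,g\rangle=N\langle\Lambda w,w\rangle>\tfrac N2\|g\|^2.$$
Hence $Y$ has at least $J(t)$ eigenvalues above $N/2$.

To count these eigenvalues, first restrict $D$ and the $v_i$ to finitely many initial coordinates, keeping the notation. We have $\mathbb EY_i=0$, $\|Y_i\|\le\beta$ and $\mathbb EY_i^2\le\beta D$. Take
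$$\theta=\frac1{4\beta},\qquad y=N\theta^2\beta=\frac N{32\kappa n}\ge2.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\theta Y_i}\le I+\theta^2\beta D$. Operator monotonicity of the logarithm gives $\log\mathbb Ee^{\theta Y_i}\le\theta^2\beta D$. By Theorem B.1 and convexity of the exponential,
$$\mathbb E\operatorname{tr}(e^{\theta Y}-I-\theta Y)\le\operatorname{tr}(e^{yD}-I)\le2n(e^y-1).$$

Every eigenvalue of $Y$ contributes a nonnegative amount to the trace on the left. Since $\theta N/2=2y$, an eigenvalue above $N/2$ contributes at least
$$e^{2y}-1-2y\ge e^y(e^y-1),$$
where we used $e^y\ge1+2y$ for $y\ge2$. The expected number of such eigenvalues is thus at most $2ne^{-y}$.

The finite-dimensional compressions converge in norm to the compact operator $Y$. The number of eigenvalues above $N/2$ is lower semicontinuous under this convergence, so Fatou's lemma gives the same bound for $Y$. ∎

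**Lemma B.8.** *Assume (4). For $N\ge N_0(\kappa)$, with probability at least $1-N^{-2}$,*
$$e_N^2\le40\,S_N\Big(\frac1{1024\kappa}\Big).$$

*Proof.* Set
$$n_0=\Big\lfloor\frac N{128\kappa\log N}\Big\rfloor,\qquad n_1=\Big\lfloor\frac N{64\kappa}\Big\rfloor,\qquad a=\frac N{512\kappa},$$
and take $N$ large enough that $1\le n_0<n_1$. By Lemma B.7,
$$\mathbb P(J(t_{n_0})\ge1)\le2n_0N^{-4}\le N^{-3}.$$

For $n_0<n\le n_1$, Theorem B.2 gives $J(t_n)\le\mathbb EJ(t_n)+\sqrt{2N\log N}$, except with probability $N^{-4}$. For these $n$ we have $a/n\le\frac14\log N$. So, for $N\ge N_0(\kappa)$,
$$ne^{-a/n}\ge\frac{N^{3/4}}{128\kappa\log N}\ge\sqrt{2N\log N}.$$
With probability at least $1-2N^{-3}\ge1-N^{-2}$, we therefore have
$$J(t_{n_0})=0,\qquad J(t_n)\le3ne^{-a/n}\quad(n_0<n\le n_1).\tag{10}$$

We integrate $J$ on this event. Both $J(t)$ and the sequence $t_n$ are nonincreasing. Below $t_{n_1}$, the bound $J\le J_0$ gives
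$$\int_0^{t_{n_1}}J(t)\,dt\le\sum_j\min(\lambda_j,t_{n_1})\le2T_{n_1}.$$
For $n\ge2$,
$$n(t_{n-1}-t_n)=\lambda_n+\frac{T_{n-1}}{n-1}\le\lambda_n+\frac2nT_{n-1}.$$
Applying (10) on each interval $[t_n,t_{n-1}]$ yields
$$e_N^2\le2T_{n_1}+3\sum_{n_0<n\le n_1}\lambda_ne^{-a/n}+6\sum_{n_0<n\le n_1}\frac{e^{-a/n}}n\sum_{j\ge n}\lambda_j.\tag{11}$$

Only eigenvalues with $j>n_0$ occur in (11). For $j>n_1$ we have $j>8a$, and so $2\le3e^{-a/(2j)}$. The first two terms are thus at most $3\sum_{j>n_0}\lambda_je^{-a/(2j)}$.

For the third term, use $n^{-1}e^{-a/(2n)}\le2/(ea)$ and $n_1\le8a$. Since only $n\le j$ contributes to the coefficient of $\lambda_j$, that coefficient is at most
$$6\cdot8a\cdot\frac2{ea}\,e^{-a/(2j)}\le36\,e^{-a/(2j)}.$$
With $c=1/(1024\kappa)$ we have $a/2=cN$, and $j>n_0$ implies $j>cN/\log N$. Hence $e_N^2\le39\,S_N(c)$. ∎

### B.1 Proof of Theorem 3.1

The convergence $R_N\to0$ is part of Lemma B.4. Below, $\widetilde u_N\in\mathcal H$ denotes the output of the network on the first $N$ sensors.

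(a) Lemmas B.4 and B.5(i) give a network whose output does not depend on the graph and satisfies
$$\mathbb E\sup_N\|\widetilde u_N-B_N\|^2\le\delta^3.$$
By Markov's inequality, with probability at least $1-\delta$ we have $\|\widetilde u_N-B_N\|_{L^2(\mu)}\le\delta$ for all $N$. Now use (6) and the triangle inequality.

(b) Approximate an orthonormal basis of a nearly optimal output space by trigonometric polynomials. This gives a space $V$, spanned by $p$ trigonometric polynomials, such that the orthogonal projection $\Pi:\mathcal H\to V^K$ satisfies
$$\|\mathcal G-\Pi\mathcal G\|_{L^2(\mu)}\le W_p+\delta/2.$$
By Pythagoras' theorem and (6),
$$\|\mathcal G-\Pi B_N\|_{L^2(\mu)}^2\le(W_p+\delta/2)^2+R_N^2.$$

Apply Lemma B.5(ii) to $\Pi F$, with $F$ from Lemma B.4. For small enough tolerances, $\mathbb E\sup_N\|\widetilde u_N-\Pi B_N\|^2\le\delta^3/4$. With probability at least $1-\delta$, we then have $\|\widetilde u_N-\Pi B_N\|_{L^2(\mu)}\le\delta/2$ for all $N$. The triangle inequality gives the claim.

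(c) Fix the sensors. Let $u'$ be a conditionally independent copy of $u$ given the observed values. Both $u$ and $u'$ have law $\mu$. The conditional mean is at least as accurate as the linear predictor of Lemma B.6, so $\mathbb E\|u-u'\|^2\le2e_N^2$. By Jensen's inequality,
$$2R_N^2=\mathbb E\|\mathcal Gu-\mathcal Gu'\|^2\le L^2(2e_N^2)^\alpha\le2L^2e_N^{2\alpha}.$$
Lemma B.8 completes the proof. ∎

### B.2 Proof of Theorem 3.2

**The basis.** Fix an integer $r>s$. Periodized tensor products of compactly supported $C^r$ orthonormal wavelets [16, Chapters 6–7 and Sections 9.3, 10.1] give nested spaces $V_\ell$ with dense union in $L^2$. The space $V_0$ consists of the constants, and $\dim V_\ell=n=2^{d\ell}$.

The space $V_\ell$ has an orthonormal basis consisting of one family of $n$ scaling functions. The space $V_{\ell+1}\ominus V_\ell$ has one consisting of $2^d-1$ families of $n$ wavelets. There are constants $q$ and $C'$, independent of $\ell$, such that in each family:

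- every function is nonzero on a set of measure at most $q/n$;
- at most $q$ functions are nonzero at any point;
- all derivatives of order $k\le r$ are bounded by $C'n^{1/2+k/d}$.

Multiply each wavelet family by an orthogonal Hadamard matrix with entries $\pm n^{-1/2}$. List the resulting functions level by level after $b_1=1$. Then $(b_j)$ is a uniformly bounded orthonormal basis, and $b_1,\dots,b_n$ span $V_\ell$.

The derivative bounds and interpolation give $\|b_j\|_{H^s}\le C''j^{s/d}$. Hence $\mathbb E\|u\|_{H^s}^2=\sum_j\lambda_j\|b_j\|_{H^s}^2<\infty$. The transport operators are linear isometries of $L^2$, so Lemma B.6 gives $R_N^2=Ke_N^2$.

**Unobserved scaling functions.** For $n=2^{d\ell}$, let $U_n$ count the scaling functions of level $\ell$ that vanish at all $N$ sensors. We claim that for large $N$, with probability at least $1-N^{-2}$,
$$U_n\ge\tfrac12ne^{-2qN/n}\qquad\text{for all levels with }n\ge8qN/\log N.\tag{12}$$

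For $n\ge2qN$ this follows from $U_n\ge n-qN$. For the remaining levels and large $N$,
$$\mathbb EU_n\ge n(1-q/n)^N\ge ne^{-2qN/n}\ge8qN^{3/4}/\log N.$$
Replacing one sensor changes $U_n$ by at most $q$. By Theorem B.2,
$$\mathbb P\big(U_n<\tfrac12\mathbb EU_n\big)\le\exp\big(-32\sqrt N/\log^2N\big).$$
A union bound over at most $2qN$ levels proves (12).

**Integration.** Suppose $t<\lambda_n$. If $f=\sum_{j\le n}c_jb_j$ vanishes at the sensors, then $w=(c_j/\sqrt{\lambda_j})_{j\le n}$, extended by zeros, lies in $\operatorname{ran}Q$ and satisfies (9). Hence $J(t)\ge U_n$.

Put $C=2^{d+3}q$. If $J_0(t)>CN/\log N$, choose a level with $2^{-d}J_0(t)<n\le J_0(t)$. Then (12) gives
$$J(t)\ge2^{-d-1}J_0(t)\,e^{-CN/J_0(t)}\ge2^{-d-1}\sum_{j>CN/\log N}e^{-CN/j}\,\mathbf 1_{\{t<\lambda_j\}}.$$
For all other $t>0$ the last sum is zero. Integrating over $t$ gives $e_N^2\ge2^{-d-1}S_N(C)$. ∎

### B.3 Proof of Theorem 3.3

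**The input law.** Let $r$ be the least power of $2^d$ with $r\ge10$ and $2^r>16pr^2$. Then $r\le C_d\log p$.

Divide the torus into $r$ equal cubes. Fix a nonzero smooth bump supported in $(1/4,3/4)^d$, and let $\zeta_a$ be its rescaled, $L^2$-normalized copy in cube $a$. Distinct supports are at distance at least $r^{-1/d}/2$. For $\sigma\in\{\pm1\}^r$, put
$$u_\sigma=\gamma\sum_{a=1}^r\sigma_a\zeta_a,\qquad\gamma=c_0r^{-1/2-s/d}.$$
Scaling and interpolation give $\|u_\sigma\|_{H^s}\le1$ for a suitable $c_0=c_0(d,s)\in(0,1]$.

Let $\mu$ be uniform on these functions. Its covariance is $\gamma^2$ times the projection onto the span of the $\zeta_a$. A Hadamard rotation of the $\zeta_a$ gives eigenfunctions bounded independently of $r$.

**Sign patterns of the network.** Suppose all edges are shorter than $r^{-1/d}/(4M)$. The $M$-hop neighborhood of any node then meets at most one support, so each $f_i^1$ depends on at most one sign $\sigma_a$. Any function of one sign is affine in that sign. By (2), the spatial mean of the output has the form
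$$\int\widetilde u^1\,dx=\sum_{j=1}^p\frac{A_j(\sigma)}{D_j(\sigma)},$$
where $A_j$ and $D_j$ are affine and $D_j>0$ on $\{\pm1\}^r$.

This mean has the sign of $\sum_jA_j(\sigma)\prod_{l\ne j}D_l(\sigma)$. For each $\sigma$, that expression is a polynomial of degree $p$ in the $w=2p(r+1)\le2^r$ coefficients of the affine functions. By Theorem B.3, all admissible networks, sensor sets and graphs together produce at most
$$\Big(\frac{4e\,2^r}{r+1}\Big)^{2p(r+1)}\le e^{2pr^2}$$
sign vectors indexed by $\sigma$.

**The operator.** By Hoeffding's inequality, a uniformly random map $\chi:\{\pm1\}^r\to\{\pm1\}$ agrees with a given sign vector on more than three quarters of the points with probability at most $e^{-2^r/8}$. Since $2^r>16pr^2$, some $\chi$ differs from every attainable sign vector on at least a quarter of the points.

Define $\mathcal Gu_\sigma$ to be the constant function $\gamma\chi(\sigma)$. Distinct inputs are at $L^2$ distance at least $2\gamma$, so this map is $1$-Lipschitz. Extend it to $L^2$ by McShane's theorem for real-valued Lipschitz functions, and clip its values to $[-1,1]$.

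For any admissible network, the output mean differs from $\gamma\chi(\sigma)$ by at least $\gamma$ on a quarter of the inputs. The $L^2$ error is at least the difference of the means. Therefore
$$\operatorname{Err}_N\ge\gamma/2\ge c(\log p)^{-1/2-s/d}.$$
Finally, for small enough $c$, the edge condition in the theorem implies the one used above. ∎
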